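# The Sample Cost of Exact Safety in Robust Constrained MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an unconstrained MDP with horizon $H$, robustness to a total-variation (TV) ball of radius $\rho$ makes learning cheaper: it divides the sample complexity by $1+\rho H$. We ask whether this saving survives a safety constraint. We use the robust constrained MDP (RCMDP), dynamic adversary and per-step benchmark of Ganguly and Ghosh, with $S$ states and $A$ actions. For sub-optimality $\epsilon$ and violation $\nu$, we prove that the minimax number of generative-model samples is

$$\tilde\Theta\left(\frac{SAH^4}{\epsilon^2}\cdot\frac{\big(1+\min\{\rho H,\ \epsilon/\nu\}\big)^2}{1+\rho H}\right).$$

Exact safety therefore reverses the effect of robustness: it multiplies the sample complexity by $1+\rho H$. A violation of $\epsilon$ restores the whole saving. For constant $\rho$, the known $H^5$ bound is tight in the first case and improves to $H^3$ in the second. The optimal algorithm is plug-in value iteration with a lottery that occasionally forgives about $1/\rho$ units of the required utility. We also show that violations of this size are necessary.

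## I. Introduction

An RCMDP asks for a policy that earns high reward and collects total utility at least $b$, under every transition model near a nominal one. Ganguly and Ghosh [1] study this problem on a state augmented with the remaining budget. Their benchmark $V^\diamond$ is the best worst-case reward of a policy that meets the threshold on every trajectory. For TV uncertainty, they show that $\tilde O(SAH^5/\epsilon^2)$ samples give sub-optimality and violation at most $\epsilon$. They observe that the same number gives zero violation, and they leave open whether the constraint increases the dependence on $H$.

Their bound depends on neither the radius nor the violation allowed. Without a constraint, however, the radius matters greatly [2], [3]. A TV adversary can reset the state with probability $\rho$ at every step. No state is then worth more than $1/\rho$ above another, and small value differences are cheap to learn.

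The augmented model of [1] has one coordinate that the adversary cannot reset, namely the budget. The agent can use it to store the benefit of a lucky transition for the rest of the episode. This suggests our question:

> *Does a larger uncertainty set still make learning easier once the state carries a budget, and how much safety must be given up to keep it so?*

Write $R=\sum_h r_h(s_h,a_h)$ and $G=\sum_h g_h(s_h,a_h)$ for the total reward and utility, and let $\xi$ range over dynamic adversaries.

**Definition I.1.** For a policy $\pi$, let

$$\text{Sub-Opt}(\pi)=V^\diamond-\min_\xi \mathbb E^{\pi,\xi}[R],\qquad \text{Violation}(\pi)=b-\min_\xi\mathbb E^{\pi,\xi}[G].$$

Let $\text{Shortfall}(\pi)$ be the largest value of $b-G$ on a trajectory reachable under $\pi$. Let $N^*(\epsilon,\nu)$ be the least number of adaptive queries with which some learner, on every instance, returns with probability at least $3/4$ a policy with $\text{Sub-Opt}\le\epsilon$ and $\text{Violation}\le\nu$.

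The criterion of [1] is the case $\nu=\epsilon$.

**Our Contributions:**

- We determine $N^*(\epsilon,\nu)$ up to logarithmic factors, for all $\rho\le 1/2$ and all $\nu\ge0$ (Theorem IV.1). This settles the horizon question of [1] for TV sets. The constraint is free at $\nu=\epsilon$ and costs a factor $(1+\rho H)^2$ at $\nu=0$.
- We give a polynomial-time algorithm, Lottery Value Iteration (LVI), that attains this rate (Theorem IV.2). Its safety guarantee holds for every realization of the samples, and it needs no grid on the utilities.
- We show that the fast rate requires occasional large violations. Permission to miss the threshold by $1/(40\rho)$ on *every* trajectory does not improve the zero-violation rate (Theorem IV.3). LVI never misses it by more than $\tilde O(1/\rho)$.

| Requirement | Previous bound | This paper |
|---|---|---|
| No constraint | $H^4/(1+\rho H)$, tight [3] | |
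| Violation $\le\epsilon$ | at most $H^5$ [1] | $H^4/(1+\rho H)$, tight |
| Zero violation | at most $H^5$ [1] | $H^4(1+\rho H)$, tight |

*Table I. Sample complexity in units of $SA/\epsilon^2$, up to logarithms.*

### A. Other Related Works

**CMDP:** Vaswani, Yang and Szepesvári [5] separate relaxed from strict feasibility by a Slater-constant factor. There, the extra samples serve to certify feasibility. Here the safe actions are known before any sampling, and the extra samples serve to maximize reward. Budget augmentation for almost-sure constraints appears in [6], [7]. We borrow from McMahan [8] the idea of rounding values, instead of budgets, to keep feasibility exact.

**Robust MDP:** The TV rate and the $1/\rho$ bound on value differences are due to Shi et al. [2]. The episodic rate is the single-agent case of [3]. Our hard instances start from a device used in [2], a transition whose nominal probability the adversary nearly cancels. Yang, Chen and Chi [4] obtain a term of the form radius times squared span for unconstrained average-reward problems, in a model that does not fix all local radii at one value. Our rate at $\nu=0$ has the same form. In our model all radii are equal, so only the constraint can create the large span.

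**RCMDP:** Policy-gradient methods for Markov policies are studied in [9], and [10] gives counterexamples and hardness results for that approach. The closest work is [1]. We know of no earlier lower bound for its benchmark that reflects the constraint.

## II. Problem Formulation

**Robust CMDP:** There are $S\ge2$ states, $A\ge2$ actions and $H\ge4$ steps. The initial state $s_1$, the threshold $b$, and the rewards and utilities $r_h,g_h\in[0,1]$ are known. Policies may be randomized and history-dependent.

**Uncertainty set and generative model:** The nominal kernel $P^0$ is unknown. A query $(h,s,a)$ returns a sample from $P^0_{h,s,a}$. At step $h$, the adversary sees the history and the action. It then picks a distribution within TV distance $\rho\in(0,1/2]$ of $P^0_{h,s_h,a_h}$.

A trajectory is *reachable* under $\pi$ if it has positive probability under some adversary. Since $\rho>0$, every state is a reachable successor. For a distribution $p$, let $\mathcal L_p y$ and $\mathcal U_p y$ be the minimum and maximum of $\mathbb E_{p'}[y]$ over the TV ball around $p$.

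**Per-step benchmark:** A policy is *per-step feasible* if its shortfall is at most zero. The benchmark $V^\diamond$ is the largest worst-case reward of such a policy. As in [1], we consider only instances in which one exists.

The budget $c$ is the utility still owed. It starts at $b$ and decreases by $g_h$ at step $h$. Put

$$\bar c_h=\sum_{i=h}^H\min_s\max_a g_i(s,a),\qquad \mathcal A_h(s,c)=\{a:\ c-g_h(s,a)\le\bar c_{h+1}\}.$$

The actions in $\mathcal A_h(s,c)$ are the safe ones, and they do not depend on $P^0$. Note that $\bar c_{H+1}=0$ and $0\le\bar c_h-\bar c_{h+1}\le1$. If $c\le \bar c_h$, every state has a safe action.

We use the per-step dynamic program of [1, Sec. IV]. It states that $\mathcal A_1(s_1,b)\ne\emptyset$ and $V^\diamond=V^\diamond_1(s_1,b)$, where $V^\diamond_{H+1}=0$ and

$$V_h^\diamond(s,c)=\max_{a\in\mathcal A_h(s,c)}\Big\{r_h(s,a)+\mathcal L_{P^0_{h,s,a}}V^\diamond_{h+1}\big(\cdot,c-g_h(s,a)\big)\Big\}.\tag{1}$$

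Throughout, $\sigma=\max\{\rho,1/H\}$ and $\ell=\ln(eH)$.

## III. Algorithm

**Blocks and tickets.** Given $\epsilon\in(0,1]$, set $q=\epsilon/(32H)$ and $J=\lceil16H/\epsilon\rceil$. Split the episode into blocks of $n$ steps, the last possibly shorter. There are two modes.

- *Strict mode* uses $n=H$.
- *Lottery mode* uses $n=\lceil\ell/\rho\rceil$. It is available when this number is less than $H$, in which case $\sigma=\rho$.

A *ticket* is an independent coin that wins with probability $q$. A win lowers the tracked budget by $2n$. On value functions, one ticket acts as

$$\Lambda W(s,c)=(1-q)W(s,c)+qW(s,c-2n).$$

Tickets are drawn after the last transition of a block. The adversary may see all past draws.

**Planning.** Let $\lfloor\cdot\rfloor_J$ round down to a multiple of $1/J$. For a kernel $P$ and $k\in\{0,1\}$, the procedure $\text{Plan}(P,k)$ starts from $W_{H+1}=0$. For $h=H,\dots,1$ it computes

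$$\bar W_{h+1}=\begin{cases}\lfloor\Lambda^kW_{h+1}\rfloor_J&\text{if step } h \text{ ends a block},\\ W_{h+1}&\text{otherwise},\end{cases}$$

$$W_h(s,c)=\Big\lfloor\max_{a\in\mathcal A_h(s,c)}\big\{r_h(s,a)+\mathcal L_{P_{h,s,a}}\bar W_{h+1}(\cdot,c-g_h(s,a))\big\}\Big\rfloor_J .\tag{2}$$

It returns a maximizing action $\pi_h(s,c)$ wherever a safe action exists.

By induction, $W_h$ and $\bar W_h$ take values in $[0,H+1-h]$ and are nonincreasing in $c$. For each $s$ they are thus step functions with at most $HJ+1$ pieces. Storing the breakpoints, one computes (2) with $\mathrm{poly}(S,A,H,1/\epsilon)$ arithmetic operations.

**Algorithm 1 (LVI: Lottery Value Iteration).**

1. Draw $N$ samples at each $(h,s,a)$ and form the empirical kernel $\hat P$.
2. Let $\hat\pi$ be the output of $\text{Plan}(\hat P,1)$.
3. Return the policy that follows $\hat\pi$ from $(s_1,b)$ and draws **two** tickets after each block except the last. Only the first $\lfloor\ell\rfloor$ wins are honored.

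LVI plans with one ticket and plays with two. In strict mode no ticket is ever drawn.

## IV. Results

### A. Main Results

**Theorem IV.1 (Minimax rate).** *For $0<\epsilon\le2^{-12}$ and $\nu\ge0$, with $\epsilon/0=\infty$,*

$$N^*(\epsilon,\nu)=\tilde\Theta\left(\frac{SAH^4}{\epsilon^2}\cdot\frac{\big(1+\min\{\rho H,\epsilon/\nu\}\big)^2}{1+\rho H}\right).\tag{3}$$

*The lower bound holds with an absolute constant. The upper bound hides powers of $\log(SAH/\epsilon)$.*

The proof is in Appendix C. For a fixed ratio $\epsilon/\nu$, the rate is not monotone in the radius. It increases until $\rho H=\epsilon/\nu$ and decreases afterwards.

**Theorem IV.2 (Guarantee for LVI).** *Let $\epsilon,\delta\in(0,1]$ and*

$$N\ge\frac{768^2\,\sigma n^2H^2\ell^2}{\epsilon^2}\,\ln\frac{16S^3AH^2J}{\delta}.$$

*With probability at least $1-\delta$, the output of LVI has $\text{Sub-Opt}\le\epsilon$. For every realization of the samples, the following hold.*

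1. *In strict mode, the output is per-step feasible.*
2. *In lottery mode, $\text{Violation}\le\epsilon/8$ and $\text{Shortfall}\le2n\ell$. Moreover, $\Pr(G<b)\le\rho\epsilon$ under every adversary.*

The proof is in Appendix A. The total $NSAH$ is $\tilde O(SAH^4(1+\rho H)/\epsilon^2)$ in strict mode and $\tilde O(SAH^3/(\rho\epsilon^2))$ in lottery mode.

**Theorem IV.3 (Small violations do not help).** *Let $A\ge1024$ and $0<\epsilon\le2^{-12}$. Suppose that on every instance a learner returns, with probability at least $3/4$, a policy with $\text{Sub-Opt}\le\epsilon$ and $\text{Shortfall}\le1/(40\rho)$. Then it needs $\Omega(SAH^4(1+\rho H)/\epsilon^2)$ queries. This holds even if all utilities lie in $\{0,1/10,1\}$.*

The proof is in Appendix D. The shortfall $O(\log^2H/\rho)$ of LVI is therefore optimal up to logarithms.

**On the benchmark.** The optimum $V^*$ under the expected constraint is at least $V^\diamond$. Both lower bounds thus apply to learners that compete with $V^*$. Our upper bound concerns $V^\diamond$ only.

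### B. Analysis

**Why exact safety is expensive.** A visit to a good state lasts about $1/\rho$ steps. The utility collected during the visit stays in the budget, and may later buy reward of order $H$. At each of $H$ steps, the learner must then estimate a probability near $\rho$ to accuracy $\epsilon/H^2$. This takes about $\rho H^4/\epsilon^2$ samples per triple $(h,s,a)$.

**Budget can replace a good state.** Value differences between states may be of order $H$. However, Lemma A.2 shows that forgiving $n$ units of budget makes any state as good as the best one, up to $2n$. A winning ticket therefore lifts the agent almost to the best outcome of the block.

**Estimation error is relative.** Let $y$ be the gap between that best outcome and the current value, plus $n$. A ticket gains at least $qy-O(qn)$. Lemmas A.1 and A.3 bound the estimation error over the block by about $qy$. The two terms cancel however large $y$ is, leaving $O(qn)$ per block and $O(qH)$ in total.

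**Two tickets.** The first ticket pays for moving the benchmark policy from $P^0$ to $\hat P$. The second pays for moving the learned policy back to $P^0$.

## V. Conclusion and Future Works

We determined the sample complexity of TV-robust constrained MDPs against the per-step benchmark, for every violation tolerance. Robustness makes learning harder under exact safety. It makes learning easier when rare violations of size about $1/\rho$ are allowed.

Our analysis relies on the adversary's ability to move mass to any state, so it does not cover KL or $\chi^2$ sets. We also do not know whether (3) is attainable against $V^*$.

## Appendix

### A. Proof of Theorem IV.2

Set $\theta=q/(4n\sigma\ell)$ and $\beta=\theta\sqrt\sigma/6$. In both modes $n\sigma\ge1$, so $\theta\le1/2$.

Call distributions $p,p'$ *close on* a vector $y$ if

$$\big|\sqrt{p(E)}-\sqrt{p'(E)}\big|\le\beta$$

for every set $E$ of the form $\{y>t\}$ or $\{y\le t\}$. This relation is symmetric in $p$ and $p'$. It is unchanged when $y$ is replaced by a constant minus $y$.

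#### 1) A one-step relative bound

The next inequality has the form of a Rényi change of measure (compare [11]), with worst-case expectations on both sides.

**Lemma A.1.** *Let $p,p'$ be close on $y>0$. Suppose that $\sigma=\rho$ or that $\max y\le2\min y$. Then*

$$\mathcal U_{p'}\big(y^{1-\theta}\big)\le e^{\theta\sigma\ell}\,(\mathcal U_py)^{1-\theta}.$$

*Proof.* Scale $y$ so that $\mathcal U_py=1$, and let $\bar y=\max y\ge1$. For $0\le t<\bar y$ put

$$w(t)=\min\{1,\ p(y>t)+\rho\},$$

and define $\tilde w$ from $p'$ in the same way. No distribution in the ball around $p$ gives $\{y>t\}$ more mass than $w(t)$. Moving mass from the lowest values of $y$ to a maximizer attains $w(t)$ for all $t$ at once. Hence, with $\phi(t)=t^{1-\theta}$,

$$\int_0^{\bar y}w=1,\qquad \mathcal U_{p'}\phi(y)=\int_0^{\bar y}\tilde w\,\phi'.$$

Let $d(t)=|\mathbf 1\{t<1\}-w(t)|$. Since $\mathbf 1\{t<1\}-w$ has integral zero,

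$$1-\int w\phi'=\int\big(\mathbf 1\{t<1\}-w\big)\big(\phi'(t)-\phi'(1)\big)=\int d\,|1-t^\theta|\,\phi'.$$

Therefore

$$\mathcal U_{p'}\phi(y)-1=\int_0^{\bar y}\Big[\tilde w-w-d\,|1-t^\theta|\Big]\phi'.\tag{4}$$

We claim that

$$\tilde w-w\le2\beta\big(\sqrt d+\sqrt\sigma\big).\tag{5}$$

For $t\ge1$ we have $p(y>t)\le d$, so closeness gives $\tilde w-w\le2\beta\sqrt d+\beta^2$. For $t<1$ we may assume $w<1$. Then $p(y\le t)=d+\rho$, so $\tilde w-w\le2\beta\sqrt{d+\rho}$. Both bounds imply (5).

*The range $2<t<\bar y$.* If this range is nonempty, then $\sigma=\rho$, because $\min y\le1$. Here $d=w\ge\sigma$, and (5) gives

$$\tilde w-w\le4\beta d/\sqrt\sigma=\tfrac23\theta d\le d\,(t^\theta-1).$$

The bracket in (4) is thus nonpositive.

*The range $t\le2$.* Here $|1-t^\theta|\ge\theta|t-1|/2$. Put $\kappa=\beta/\theta=\sqrt\sigma/6$. Using (5) and maximizing over $d\in[0,1]$, the bracket is at most

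$$2\beta\sqrt\sigma+2\beta\min\{1,\kappa/|t-1|\}.$$

We have $\int_0^2\phi'\le2$ and $\int_0^{1/2}\phi'\le1$, and $\phi'\le1$ on $[1/2,2]$. So (4) is at most

$$4\beta\sqrt\sigma+4\beta\kappa\Big(2+\ln\frac1\kappa\Big)=\theta\sigma\Big(\frac23+\frac{2+\ln(6/\sqrt\sigma)}9\Big)\le\theta\sigma\ell.$$

The last step uses $\sigma\ge1/H$ and $H\ge4$. ∎

#### 2) Trading budget for state

**Lemma A.2.** *In any run of Plan, suppose that step $j-1$ ends a block. Then for all $s,s'$ and all $c\le\bar c_j$,*

$$\bar W_j(s,c-n)\ge\bar W_j(s',c)-2n.$$

*Proof.* The case $j=H+1$ is trivial, so assume lottery mode and $j\le H$. Let the block starting at $j$ have $m\le n$ steps. Put $f_i=W_{j+i}$ for $0\le i<m$ and $f_m=\bar W_{j+m}$. Define

$$u_i=\max_sf_i(s,c-i),\qquad v_i=\min_sf_i(s,c-n).$$

These are well defined because $c-n\le c-i\le\bar c_{j+i}$.

Rewards and utilities are nonnegative, $f_{i+1}$ is nonincreasing in the budget, and $v_{i+1}$ is a multiple of $1/J$. So (2) gives $v_i\ge v_{i+1}$.

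From budget $c-i$, the next budget is at least $c-i-1\ge c-n$. The ball around $p$ contains the mixture of $p$ with any point mass, with weights $1-\rho$ and $\rho$. So (2) also gives

$$u_i\le1+(1-\rho)u_{i+1}+\rho v_{i+1}.$$

Together these yield $u_i-v_i\le1+(1-\rho)(u_{i+1}-v_{i+1})$. If the block is the last one, then $u_m=v_m=0$. Otherwise $m=n$ and $(1-\rho)^nH\le1$. In both cases $u_0-v_0\le n+1\le2n$.

This proves the claim for $W_j$. Applying $\Lambda^k$ preserves it. So does rounding, which is monotone and commutes with integer shifts. ∎

#### 3) Value propagation

Let $V_P^{\pi,k}$ be the worst-case reward of $\pi$ from $(s_1,b)$ when the balls are centered at $P$, each block is followed by $k$ tickets, and all wins are honored. By rectangularity [12], it is given by the robust Bellman recursion for $\pi$, with $\Lambda^k$ applied at block ends. Tickets after the last block do not affect it.

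**Lemma A.3 (One ticket pays for a change of model).** *Let $W,\bar W,\pi$ come from $\text{Plan}(P,k)$. Suppose that $P_{h,s,a}$ and $P'_{h,s,a}$ are close on $\bar W_{h+1}(\cdot,c)$ for all $(h,s,a)$ and all $c\le\bar c_{h+1}$. Then*

$$V_{P'}^{\pi,k+1}\ge W_1(s_1,b)-8qH.$$

*Proof.* Fix a block with steps $i,\dots,j-1$, and let $m=j-i\le n$. Fix a starting pair $(s_i,c_i)$ that has a safe action. At a step $h\in(i,j]$, only budgets with

$$c_i-(h-i)\le c\le\min\{c_i,\bar c_h\}$$

can occur, and we restrict attention to these. Let $M=\max_s\bar W_j(s,c_i-m)$, and define

$$y_j=M+n-\bar W_j,\qquad y_h=M+n+(j-h)-W_h\quad(i\le h<j).$$

Below, $r_h$ and the operators are evaluated at the action chosen by $\pi$ and at the resulting budget. By (2),

$$y_h\ge(1-r_h)+\mathcal U_Py_{h+1}.\tag{6}$$

Since $y_j\ge n$ and $M\le H+1-j$, we have $n\le y_h\le2H$ throughout. Lemma A.1 therefore applies to $y_{h+1}$. Indeed, lottery mode has $\sigma=\rho$, and strict mode has $n=H$.

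*Step 1 (relative error).* Let $Y_j=y_j$ and $Y_h=(1-r_h)+\mathcal U_{P'}Y_{h+1}$. Put

$$\Phi(x)=\frac{(2H)^\theta x^{1-\theta}}{1-\theta}.$$

On $(0,2H]$ we have $\Phi'\ge1$ and $\Phi(x)\ge x$. We claim that $Y_h\le e^{(j-h)\theta\sigma\ell}\Phi(y_h)$. This holds at $h=j$. If it holds at $h+1$, then Lemma A.1 and (6) give

$$Y_h\le(1-r_h)+e^{(j-h)\theta\sigma\ell}\,\Phi(\mathcal U_Py_{h+1})\le e^{(j-h)\theta\sigma\ell}\,\Phi(y_h).$$

Also $\Phi(y_i)/y_i\le(2H/n)^\theta/(1-\theta)\le e^{\theta(\ell+2)}$. Consequently

$$Y_i\le e^{\theta(n\sigma\ell+\ell+2)}y_i\le e^qy_i,\qquad\text{so}\qquad(1-q)Y_i\le y_i.\tag{7}$$

*Step 2 (the extra ticket).* Every budget $c$ at step $j$ satisfies $c-2n\le(c_i-m)-n$. Lemma A.2 and monotonicity give $\bar W_j(s,c-2n)\ge M-2n$. Hence

$$M+n-\Lambda\bar W_j\le(1-q)y_j+3qn.$$

Take any adversary whose balls are centered at $P'$. By (7),

$$\mathbb E\Big[\sum_{h=i}^{j-1}(1-r_h)+M+n-\Lambda\bar W_j\Big]\le(1-q)Y_i+qm+3qn\le y_i+4qn.$$

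Equivalently,

$$\mathbb E\Big[\sum_{h=i}^{j-1}r_h+\Lambda\bar W_j\Big]\ge W_i(s_i,c_i)-4qn.\tag{8}$$

*Step 3 (summing over blocks).* Let $V_j$ be the worst-case reward-to-go of $\pi$ under $P'$ with $k+1$ tickets, evaluated just after the draws that precede step $j$. Suppose that $V_j\ge W_j-\eta$. Then

$$\Lambda^{k+1}V_j\ge\Lambda\bar W_j-\eta,$$

and (8) gives $V_i\ge W_i-\eta-4qn$. The induction starts from $V_{H+1}=W_{H+1}=0$, and there are at most $2H/n$ blocks. ∎

#### 4) Completing the proof

**Concentration.** For a fixed set $E$, the Chernoff bound and the inequality $\mathrm{kl}(x,p)\ge(\sqrt x-\sqrt p)^2$ give

$$\Pr\Big(\Big|\sqrt{\hat P_{h,s,a}(E)}-\sqrt{P^0_{h,s,a}(E)}\Big|>\beta\Big)\le2e^{-N\beta^2}.$$

Consider the two runs $\text{Plan}(P^0,0)$ and $\text{Plan}(\hat P,1)$. In each, $\bar W_{h+1}$ is independent of the samples at step $h$.

As $c$ varies, the vectors $\bar W_{h+1}(\cdot,c)$ form a coordinatewise monotone chain. Their entries are multiples of $1/J$ in $[0,H]$, so there are at most $SHJ+1$ distinct vectors. Each has at most $2S$ nontrivial level sets.

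By a union bound, closeness holds for both runs except with probability $16S^3AH^2Je^{-N\beta^2}$. This is at most $\delta$, because $\beta^{-2}=768^2\sigma n^2H^2\ell^2/\epsilon^2$.

**Reward.** Denote the outputs of the two runs by $(W^0,\pi^0)$ and $(\hat W,\hat\pi)$. Then

$$\begin{aligned}V_{P^0}^{\hat\pi,2}&\ge\hat W_1(s_1,b)-8qH\\&\ge V_{\hat P}^{\pi^0,1}-8qH-2H/J\\&\ge W_1^0(s_1,b)-16qH-2H/J\\&\ge V^\diamond-16qH-3H/J\ \ge\ V^\diamond-\tfrac{11}{16}\epsilon.\end{aligned}$$

The first and third lines are Lemma A.3. The second holds because (2) maximizes over safe actions and rounds at most $2H$ times. The fourth compares (2) with (1).

LVI draws at most $2H/n$ tickets, so the expected number of wins is $\lambda\le\epsilon/(16n)$. The probability of more than $\lfloor\ell\rfloor$ wins is at most

$$\lambda^{\lfloor\ell\rfloor+1}\le\epsilon\,16^{-\ell}\le\epsilon/(16H).$$

Ignoring the excess wins therefore costs at most $\epsilon/16$ under any adversary. Thus $\text{Sub-Opt}\le\epsilon$.

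**Violation.** The policy plays only safe actions for its tracked budget, and a win only lowers that budget. The tracked budget therefore ends at or below zero. On every trajectory,

$$b-G\le2n\cdot(\text{number of honored wins}).$$

In strict mode the right side is zero. In lottery mode it is at most $2n\ell$ and has mean at most $2n\lambda\le\epsilon/8$. It is nonzero with probability at most $\lambda\le\rho\epsilon$. ∎

### B. A Family of Hard Instances

Both lower bounds share a first phase. Let $T=\lfloor H/4\rfloor\ge H/8$, and fix $0<\Delta\le1/H$. One state is called $\star$. The other $S-1$ states, including $s_1$, are *ordinary*. Let

$$I=\{(h,s):\ 2\le h\le T+1,\ s\text{ ordinary}\}.$$

The unknown parameter $\omega$ assigns an action $\omega_{h,s}$ to each pair in $I$.

The first phase consists of steps $1,\dots,3T$. During it, $\star$ is absorbing under $P^0$. From an ordinary state, action $a$ leads to $\star$ with probability

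$$\sigma+\Delta\,\mathbf 1\{(h,s)\in I,\ a=\omega_{h,s}\},$$

and otherwise to a uniformly random ordinary state. The utility is $\mathbf 1\{s=\star\}$. Let $X$ be the number of first-phase steps spent at $\star$. Later steps will not depend on $\omega$.

Let $Q$ be the adversary that moves mass $\rho$ from $\star$ to the uniform distribution on ordinary states during the first phase, and uses $P^0$ afterwards. Under $Q$, each step enters $\star$ with probability at most $\sigma-\rho+\Delta\le2/H$. Hence, for every policy and every $(h,s)\in I$,

$$\frac1{2(S-1)}\le\Pr{}^{\pi,Q}(s_h=s)\le\frac1{S-1}.\tag{9}$$

Define the *score* of a policy as

$$Z=\frac1{|I|}\sum_{(h,s)\in I}\Pr{}^{\pi,Q}(a_h=\omega_{h,s}\mid s_h=s).$$

**Lemma B.1.** *Let $\omega$ be uniformly random and let $\gamma>0$. If a learner makes at most $\gamma^3\sigma A|I|/(2\Delta^2)$ queries, its output satisfies $\mathbb EZ\le1/A+2\gamma$.*

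*Proof.* We use the change of measure of [13], with a truncation. Fix $(h,s)\in I$ and all other coordinates of $\omega$. The numbers $x_a=\Pr^{\pi,Q}(a_h=a\mid s_h=s)$ sum to one. They are determined by the output $\pi$ and the fixed coordinates.

Put $m=\gamma^2\sigma A/(2\Delta^2)$. Abort the learner if it is about to exceed $m$ queries at $(h,s)$. Let $\tilde x_a=0$ in that case, and $\tilde x_a=x_a$ otherwise.

Let $\mathbb P_a$ be the law of the truncated run when $\omega_{h,s}=a$. Let $\mathbb P_0$ be its law when $(h,s)$ has no special action. Write $N_a$ for the number of queries to $(h,s,a)$. Since $\sigma+\Delta\le3/4$, the chain rule gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)=\mathbb E_0[N_a]\,\mathrm{kl}(\sigma,\sigma+\Delta)\le4\Delta^2\,\mathbb E_0[N_a]/\sigma.$$

By the inequalities of Pinsker and Jensen,

$$\frac1A\sum_a\mathbb E_a\tilde x_a\le\frac1A+\sqrt{\frac{2\Delta^2m}{\sigma A}}=\frac1A+\gamma.$$

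Now average over the other coordinates and over $I$. The original learner makes at most $\gamma m|I|$ queries. It thus exceeds $m$ queries on at most a $\gamma$ fraction of $I$, which adds at most $\gamma$ to the score. ∎

### C. Proof of Theorem IV.1

**Upper bound.** Apply Theorem IV.2 with $\delta=1/4$. Strict mode matches (3) when $\epsilon/\nu\ge\rho H$. It also does so, up to logarithms, when lottery mode is unavailable, since then $\rho H\le\ell+1$.

In the remaining case, run lottery mode with accuracy $\epsilon'=\min\{\epsilon,\nu\}\ge\epsilon/H$. It uses $\tilde O(SAH^3/(\rho\epsilon'^2))$ samples. This matches (3), because $\rho H\ge1$ and $\epsilon/\epsilon'\le1+\epsilon/\nu$.

**Instance for the lower bound.** Take

$$K=\Big\lfloor\min\Big\{\frac\epsilon\nu,\frac{\rho T}{320}\Big\}\Big\rfloor,\qquad\Delta=\frac{640\,\epsilon\sigma}{(1+K)T}\le\frac1H.$$

In the first phase, the reward is $\mathbf 1\{s=\star\}$.

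If $K\ge1$, set $b=T/K$. In each of the next $T$ steps and at every state, action 1 yields $(r,g)=(1,0)$ and all other actions yield $(0,1/K)$. If $K=0$, set $b=0$. All unspecified rewards and utilities are zero, and transitions after the first phase are self-loops.

In both cases, every trajectory satisfies

$$R+K(G-b)=(1+K)X.\tag{10}$$

**The benchmark.** Put $\alpha_h=\sigma-\rho+\Delta\mathbf 1\{2\le h\le T+1\}$. Consider the two-state chain that starts outside $\star$, enters $\star$ with probability $\alpha_h$, and stays there with probability $1-\rho$. Let $X^*$ count its first-phase visits to $\star$.

Let a policy follow $\omega$ in the first phase, and then play action 1 exactly $\min\{T,KX\}$ times. This policy is per-step feasible. Under any adversary, it enters $\star$ with probability at least $\alpha_h$ and stays with probability at least $1-\rho\ge\alpha_h$. A monotone coupling gives $X\ge X^*$, so

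$$V^\diamond\ge(1+K)\,\mathbb EX^*-\mathbb E(KX^*-T)_+.$$

The last term vanishes if $K=0$. If $K\ge1$, then $\sigma=\rho$ and $\mathbb EX^*\le T\Delta/\rho$. From $\star$, the expected number of remaining visits, including the current one, is at most $(1+T\Delta)/\rho$. Hence

$$\mathbb E(X^*)^2\le2\cdot\frac{T\Delta}{\rho}\cdot\frac{1+T\Delta}{\rho}\le\frac{4T\Delta}{\rho^2}.$$

Using $(x-T)_+\le x^2/(4T)$ and $K\le\rho T/320$, we obtain

$$V^\diamond\ge(1+K)\,\mathbb EX^*-\frac{KT\Delta}{320\sigma}.\tag{11}$$

**The learner.** Let $D_h$ be the gain in the chain's expected number of remaining visits from being at $\star$ at step $h$. Then $D_{3T+1}=0$ and

$$D_h=1+(1-\rho-\alpha_h)D_{h+1}.$$

Since $1-\rho-\alpha_h\ge1-2\sigma\ge0$ and $\sigma T\ge1/8$, every $h\le T+1$ has

$$D_{h+1}\ge\frac{1-(1-2\sigma)^T}{2\sigma}\ge\frac1{10\sigma}.$$

Under $Q$, following $\omega$ reproduces the chain. Each wrong action at $(h,s)\in I$ loses $\Delta D_{h+1}$ expected visits. Telescoping over the steps and using (9), every policy satisfies

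$$\mathbb E^{\pi,Q}X\le\mathbb EX^*-\frac{T\Delta(1-Z)}{20\sigma}.\tag{12}$$

Suppose that $\pi$ has $\text{Sub-Opt}\le\epsilon$ and $\text{Violation}\le\nu$. Since $K\nu\le\epsilon$, identity (10) gives

$$(1+K)\,\mathbb E^{\pi,Q}X\ge V^\diamond-2\epsilon.$$

Combining this with (11) and (12),

$$1-Z\le\frac1{16}+\frac{40\epsilon\sigma}{(1+K)T\Delta}=\frac18.$$

A successful learner thus has $\mathbb EZ\ge\frac34\cdot\frac78>\frac1A+\frac2{16}$. By Lemma B.1 with $\gamma=1/16$, it needs

$$\Omega\Big(\frac{\sigma SAT}{\Delta^2}\Big)=\Omega\Big(\frac{SAH^3(1+K)^2}{\sigma\epsilon^2}\Big)$$

queries. Finally, $\sigma H\le1+\rho H$ and $1+K=\Omega(1+\min\{\rho H,\epsilon/\nu\})$. This gives (3). ∎

### D. Proof of Theorem IV.3

If $\rho T<1$, then $\rho H<8$. The argument of Appendix C with $K=0$ uses no condition on utility and gives the claim.

So assume $\rho T\ge1$, which implies $\sigma=\rho$. Set

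$$\Delta=256\epsilon/T^2\le1/H,\qquad d=\lfloor1/(2\rho)\rfloor.$$

Then $1/(4\rho)<d\le T/2$ and $(1-\rho)^d\ge1/2$.

**Instance.** The first phase pays no reward. It is followed by $\lfloor T/(2d)\rfloor\ge T/(4d)$ rounds of $2d$ steps each. The nominal transitions in a round are deterministic.

- In the first $d$ steps, the reward is zero. Action 1 has utility $0$, and all other actions have utility $1/10$. Action 1 leads to $\star$ if it is played at the first step of the round or at $\star$. Every other transition leads to a fixed ordinary state.
- In the last $d$ steps, the state does not change. The pair $(r,g)$ is $(1,1)$ at $\star$ and $(0,1/10)$ elsewhere.

Any remaining steps have $r=g=0$. The threshold $b$ is one tenth of the number of steps in the rounds.

Define the *surplus* $z$ as the utility collected so far, minus one tenth of the number of round steps elapsed. It equals $X$ when the rounds begin and $G-b$ at the end.

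**The benchmark.** Follow $\omega$ in the first phase. If a round starts with $z\ge d/10$, *invest* by playing action 1 throughout its first half. Otherwise play action 2. The surplus never becomes negative, so this policy is per-step feasible.

Under any adversary,

$$\Pr(X\ge d)\ge\big(1-(1-\Delta)^T\big)(1-\rho)^{d-1}\ge T\Delta/4.$$

Condition on this event and put $u=10z/d$, so that initially $u\ge10$. A round without investment does not lower $u$, and a round with investment lowers it by at most $1$. With conditional probability at least $(1-\rho)^{2d}\ge1/4$, an investment follows the nominal path. It then earns reward $d$ and raises $u$ by $8$.

Since $\frac34\cdot\frac54+\frac14(\frac45)^8<1$, the process $(4/5)^u$ is a supermartingale across rounds. By Markov's inequality, any given round starts with $u<1$ with probability at most $(4/5)^9<1/2$. Each round therefore earns at least $d/8$ in conditional expectation. Hence

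$$V^\diamond\ge\frac{T\Delta}4\cdot\frac T{4d}\cdot\frac d8=\frac{T^2\Delta}{128}=2\epsilon.$$

**The learner.** Let $\text{Shortfall}(\pi)\le1/(40\rho)$. We claim that under $Q$, the policy $\pi$ earns no reward when $X=0$.

Suppose it does. Before the first rewarded step, the surplus has never increased. That step is preceded by $d$ plays of action 1 in the same round, after which

$$z\le-d/10<-1/(40\rho).$$

From that point, a continuation through ordinary states only is reachable, and $z$ does not increase along it. This contradicts the bound on the shortfall.

Under $Q$, the first phase can enter $\star$ only through an action $\omega_{h,s}$, which does so with probability $\Delta$. By (9),

$$\mathbb E^{\pi,Q}R\le T\Pr{}^{\pi,Q}(X>0)\le T^2\Delta Z=256\,\epsilon Z.$$

So $\text{Sub-Opt}(\pi)\le\epsilon$ forces $Z\ge1/256$. A successful learner therefore has

$$\mathbb EZ\ge3/1024>1/A+2\cdot2^{-11}.$$

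By Lemma B.1 with $\gamma=2^{-11}$, it needs $\Omega(\rho SAT/\Delta^2)=\Omega(\rho SAH^5/\epsilon^2)$ queries. ∎
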